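# The Price of Keeping the Convergence Bound in Sparse Argumentative Explanations of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Potyka's MLP-based semantics, logistic neural networks are quantitative argumentation frameworks. Convergence in cyclic graphs is guaranteed if the absolute weights entering each argument sum to less than 4. We show that respecting this bound can prevent sparsification, even if the sum 4 is allowed. Our example is a complete tree of supports of depth $d$. For every $\alpha>0$ and all large $d$, there is an input distribution under which every framework with weight sums at most 4 and mean error at most $d^{-5/2-\alpha}$ has $2^{\Omega(d)}$ arguments. Its graph, signs and base scores may be arbitrary. We prove a matching upper bound for balanced networks within the weight bound, which are bias-free tanh networks and include the example. Their worst-case explanation size at error $\epsilon$ is $\exp(\epsilon^{-2/5+o(1)})$. It becomes polynomial in $1/\epsilon$ if explanations may use any fixed weight bound above 4.

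## 1 Introduction

In this paper, we study how small an argumentative explanation of a neural network can be. Potyka (2021) showed that multilayer perceptrons (MLPs) with logistic activations are quantitative bipolar argumentation frameworks (QBAFs). He extended their evaluation to cyclic graphs and proved convergence for $W\cdot P<4$, where $W$ bounds the absolute weights and $P$ the number of parents. He also noted that large, dense networks remain hard to understand, and suggested combining trained networks with sparse argumentation graphs.

It is therefore desirable to replace a network that satisfies the convergence bound by a small QBAF that still satisfies it. The bound matters even for an acyclic replacement, because it is what guarantees convergence when the replacement becomes part of a cyclic graph. For a single layer, a classical sampling argument gives such a replacement with $O(\epsilon^{-2})$ edges and mean error $\epsilon$. We show that no polynomial bound holds for deep networks.

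Sections 2 and 3 recall QBAFs and their relationship to MLPs. In Section 4, we give an example that needs $\exp(\epsilon^{-2/5+o(1)})$ arguments. We then show that the exponent $2/5$ is optimal for balanced MLPs, and that the obstruction disappears for them when the explanation may exceed the bound by any fixed amount. Section 5 discusses related work. All proofs are in the appendix.

## 2 QBAF Basics

An *edge-weighted QBAF* $(\mathcal A,E,\beta,w)$ consists of a finite directed graph $(\mathcal A,E)$, base scores $\beta:\mathcal A\to[0,1]$ and weights $w:E\to\mathbb R$. Negative edges are attacks and positive edges are supports. Let $\varphi(z)=1/(1+e^{-z})$. The *MLP-based semantics* starts from $s^{(0)}=\beta$ and iterates

$$s_a^{(k+1)}=\varphi\Big(\ln\frac{\beta(a)}{1-\beta(a)}+\sum_{(b,a)\in E}w(b,a)\,s_b^{(k)}\Big).$$

Arguments with base score 0 or 1 keep that value. The *strength* of $a$ is the limit of $s_a^{(k)}$, if it exists.

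**Definition 1 (Size and load).** The *size* of a QBAF is $|\mathcal A|+|E|$. Its *load* is $\max_a\sum_{(b,a)\in E}|w(b,a)|$.

The load is at most $W\cdot P$, and Potyka's convergence proof only needs the load to be below 4.

We designate some parentless arguments as *inputs* and one argument as the *output*. The base scores of the inputs vary, and all other parameters are fixed.

## 3 MLP Basics

It is convenient to use *centered* values $y=2s-1\in[-1,1]$. The update then reads

$$y_a\leftarrow\tanh\Big(h_a+\sum_bJ_{ab}\,y_b\Big),\qquad J_{ab}=\frac{w(b,a)}4,\qquad h_a=\frac12\ln\frac{\beta(a)}{1-\beta(a)}+\sum_bJ_{ab}.$$

Load at most 4 means that $\sum_b|J_{ab}|\le1$ for all $a$. Every real *bias* $h_a$ is realized by some base score. We write $f_Q(x)$ for the centered output strength of $Q$ when the inputs have centered base scores $x$.

**Definition 2 (Balanced MLP).** An *MLP of depth $d$* is a QBAF with layers $0,\dots,d$ in which every edge leads from one layer to the next. Layer 0 consists of the inputs and layer $d$ of the output. The MLP is *balanced* if $h_a=0$ for every non-input argument.

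In a balanced MLP, an argument has strength $1/2$ whenever all its parents do. In machine learning terms, these are the tanh networks without biases.

## 4 Sparse Explanations under MLP-based Semantics

**Definition 3 (Explanation).** Let $\mu$ be a distribution over the input values of $Q$. An *$\epsilon$-explanation* of $Q$ under $\mu$ is a QBAF $Q'$ whose inputs are among those of $Q$, such that $f_{Q'}$ is defined almost everywhere and

$$\mathbb E_{x\sim\mu}|f_Q(x)-f_{Q'}(x)|\le\epsilon .$$

An explanation may depend on $\mu$ and need not be a subgraph of $Q$. It may contain new arguments, attacks and cycles.

### 4.1 A Lower Bound

For $P\ge2$, let the *support tree* $Q_{P,d}$ be the complete $P$-ary tree of depth $d$ with edges directed towards the root. Its leaves are the inputs and its root is the output. All edges have weight $4/P$, and all non-input arguments have base score $\varphi(-2)$. This is a balanced MLP with $W\cdot P=4$. For $P=4$, it is an ordinary QBAF with unit weights.

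**Theorem 1.** For every $\alpha\in(0,1/2]$ there is a $d_0$ such that the following holds for all $d\ge d_0$ and $P\ge2$. There is a finitely supported distribution $\mu$ under which every $d^{-5/2-\alpha}$-explanation of $Q_{P,d}$ with load at most 4 has at least $2^{d/400}$ inputs.

*Proof.* See appendix. ∎

The idea is as follows. The tree passes on weak unanimous evidence with the largest slope that load 4 permits. An explanation must nearly do the same, which leaves almost no weight for correcting sampling errors. We show that it is close to a bias-free framework of supports whose depth is not much larger than $d$.

We then activate random subtrees of height $j$. The cubic and quintic terms of the response reveal how many arguments on a typical path of the explanation are devoted to a single such subtree. This number must be close to $j$ for most tested heights $j$. The explanation therefore has to branch at a constant fraction of the levels of the original tree.

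### 4.2 A Matching Upper Bound

No balanced MLP is substantially harder to explain than the support tree.

**Theorem 2.** Let $Q$ be a balanced MLP with load at most 4, of any width and depth. For every $\mu$ and $\epsilon\in(0,1/2)$, it has an $\epsilon$-explanation with load at most 4 and size $\exp\big(O(\epsilon^{-2/5}\log^2(1/\epsilon))\big)$.

*Proof.* See appendix. ∎

In particular, the exponent $5/2$ in Theorem 1 is exact. At error $d^{-5/2+\alpha}$, the support tree has explanations of load at most 4 and size $2^{o(d)}$.

### 4.3 Exceeding the Convergence Bound

The function computed by the support tree is not hard to compress in itself. The difficulty comes from the restriction on the load.

**Theorem 3.** Fix $\Lambda>4$. Let $Q$ be a balanced MLP with load at most 4. For every $\mu$ and $\epsilon\in(0,1/2)$, it has an $\epsilon$-explanation with load at most $\Lambda$ and size $\epsilon^{-O_\Lambda(1)}$. If the depth of $Q$ exceeds a constant that depends only on $\Lambda$, then size $O_\Lambda(\epsilon^{-4}\log(1/\epsilon))$ suffices.

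*Proof.* See appendix. ∎

Let $s_\Lambda(\epsilon)$ be the least $s$ such that every balanced MLP of load at most 4 has, under every distribution, an $\epsilon$-explanation of load at most $\Lambda$ and size at most $s$.

**Corollary 1.** As $\epsilon\to0$,

$$s_4(\epsilon)=\exp\big(\epsilon^{-2/5+o(1)}\big),\qquad\text{whereas}\qquad s_\Lambda(\epsilon)\le\epsilon^{-O_\Lambda(1)}\quad\text{for every }\Lambda>4 .$$

*Proof.* Apply Theorem 1 with $d=\lfloor\epsilon^{-1/(5/2+\alpha)}\rfloor$ for arbitrarily small $\alpha$. The upper bounds are Theorems 2 and 3. ∎

The first formula also holds if both the network and its explanation must have load strictly below 4. Indeed, our example and the explanations from Theorem 2 are acyclic, so multiplying all $J_{ab}$ by a factor close enough to 1 changes their outputs arbitrarily little. The modified example satisfies the original condition $W\cdot P<4$.

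## 5 Conclusions and Related Work

For balanced MLPs, the constant 4 in the convergence guarantee also separates polynomial from superpolynomial explanation size. The lower bound applies to every method that returns a QBAF of load at most 4, including pruning followed by retraining. It concerns worst-case distributions, and the one we construct has correlated inputs close to $1/2$. We have not determined the worst-case size for unbalanced or cyclic QBAFs. The lower bound carries over to that larger class, but Theorems 2 and 3 are proved only for balanced MLPs.

The closest results are upper bounds by sampling. Maurey's argument (Pisier 1981; Barron 1993) sparsifies one convex combination. Bartlett (1998) applied it layer by layer to networks with bounded weight sums, at a cost exponential in the depth. Our Lemma 4 is this argument. For ReLU networks, Barron and Klusowski (2018) used positive homogeneity to sample whole paths, which gives size polynomial in the depth and in $1/\epsilon$ when the path weights are suitably bounded. Theorem 1 shows that no such theorem can hold for logistic networks if the load is to be preserved. We are not aware of an earlier superpolynomial lower bound in this setting.

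Livni, Shalev-Shwartz and Shamir (2014) approximate sigmoid networks with bounded weight sums by polynomial networks, and Zhang, Lee and Jordan (2016) learn such networks with kernel predictors. Both approaches leave the original model class. In argumentation, Ayoobi, Potyka and Toni (2023) compute sparse QBAF explanations by clustering neurons and evaluate their faithfulness experimentally.

The proof of Theorem 3 borrows two ideas. Representing a cubic drift by random majority votes is known from the Allen–Cahn equation (Etheridge, Freeman and Penington 2017). Multiplication with four neurons is taken from Lin, Tegmark and Rolnick (2017).

## Appendix

We write $g_k$ for the $k$-fold iterate of $\tanh$ and $\|x\|$ for the maximum norm. Positive constants $c,C$ may change from line to line.

A *tree* is a finite rooted tree with edges directed towards the root. Every leaf has a value $sx_i$ with sign $s\in\{-1,0,1\}$. Every inner node has the value $y_v=\tanh(h_v+\sum_uJ_{vu}y_u)$, where the weights $J_{vu}$ are positive and sum to 1. We identify a tree with the function computed at its root. A tree is *unbiased* if all $h_v=0$, and *plain* if in addition all signs are 1.

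The *walk* starts at the root and moves from $v$ to $u$ with probability $J_{vu}$ until it reaches a leaf. Let $N$ be the number of inner nodes that it visits. Sums inside an expectation run over these nodes. Since $\tanh$ is 1-Lipschitz, perturbing node values changes the root by at most the expected sum of the absolute perturbations on the walk.

**Lemma 1.**

1. The function $g_k$ is increasing and concave on $[0,\infty)$. For $u>0$,
$$(u^{-2}+k)^{-1/2}\le g_k(u)\le(u^{-2}+2k/3)^{-1/2},\qquad g_k'(u)\le(g_k(u)/u)^3 .$$

2. Let $D(b,o)$ and $M(b,o)$ be the half-difference and half-sum of $\tanh(b+o)$ and $\tanh(b-o)$. Then $D(b,o)=\theta\tanh o$, where $0<\theta\le1$ and $1-\theta\le b^2$. If $|o|\le1$, then $\theta\le(1+b^2/3)^{-1}$. Moreover, $|M(b,o)-\tanh b|\le|b|o^2$.

3. An unbiased tree of depth at most $n$, where $n\ge1$, is odd, holomorphic and bounded by $n^{-1/2}$ for complex $\|x\|\le1/(2\sqrt n)$. Let $\ell_v(x)$ be the expected leaf value of a walk started at $v$. The Taylor expansion of the tree up to order five is
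$$\ell_{\rm root}-\frac13\,\mathbb E\sum_v\ell_v^3+\mathbb E\Big[\frac13\sum_{v\text{ before }u}\ell_v^2\ell_u^3+\frac2{15}\sum_v\ell_v^5\Big].\tag{1}$$

*Proof.* For item 1, monotonicity and concavity are inherited from $\tanh$. We use Lazarević's inequality $\cosh u\le(\sinh u/u)^3$ (see Mitrinović 1970). It says that $\tanh'u\le(\tanh u/u)^3$, and the chain rule gives the bound on $g_k'$. It also says that $\coth^2u-u^{-2}$ is increasing. The limits of this function at $0$ and $\infty$ are $2/3$ and $1$, which gives the bounds on $g_k$.

For item 2, the addition formulas give $\theta=\cosh^2o/(\cosh^2o+\sinh^2b)$. Thus $1-\theta\le\tanh^2b\le b^2$, and the upper bound on $\theta$ follows from $\cosh^21<3$. The last claim follows from $M(b,o)=D(o,b)$.

For item 3, we have $|\tanh z|\le\tan|z|$ for $|z|<\pi/2$, and $\cot^2u\ge u^{-2}-1$. So the inverse square of a bound on the node values starts at $4n$ and drops by at most 1 per level. Formula (1) follows by induction from $\tanh z=z-z^3/3+2z^5/15+O(z^7)$. ∎

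### Proof of Theorem 1

Constants may depend on $\alpha$ but not on $P$, and $d$ is sufficiently large. Put

$$\epsilon=d^{-5/2-\alpha},\quad R=d^{\alpha/11},\quad K=\lceil33/\alpha\rceil,\quad T=d^{-1/2},\quad k=\lceil R^3d\rceil,\quad t=g_k(T).$$

Then $R^{-K}\le d^{-3}\le\epsilon$, and $t=\Theta((R^3d)^{-1/2})$ by Lemma 1. For a tree $G$, let $G^{\rm odd}(x)=(G(x)-G(-x))/2$. A scalar argument means that all inputs take that value.

The first step removes biases, attacks and long paths.

**Lemma 2.** Let $G$ be a tree with $|G^{\rm odd}(u)-g_d(u)|\le8\epsilon$ for $u\in\{t,T\}$. Then there are an integer $n\in[Rd,CRd]$ and a plain tree $H$ of depth at most $n$, using only inputs of $G$, such that

$$|G^{\rm odd}(x)-H(x)|\le CR^3\epsilon\qquad\text{whenever }\|x\|\le n^{-1/2}.$$

*Proof.* We consider $n=2^i\lceil Rd\rceil$ for $0\le i\le K$. For these values, $nt^2=O(R^{-2})=o(1)$. Obtain a plain tree $H_n$ from $G$ by setting all biases to 0 and all signs to 1, and by turning each inner node at distance $n$ from the root into a leaf. These *cut nodes* are labeled with an arbitrary input of $G$.

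Evaluate $G$ at $t$ and at $-t$. Let $D_v$ and $M_v$ be the half-difference and half-sum of the two values of node $v$. At an inner node, write the two arguments of $\tanh$ as $b_v\pm o_v$. Then $|D_v|,|o_v|\le t$, and $D_v=\theta_v\tanh o_v$ as in Lemma 1. Define

$$m_n=\Pr[N>n],\qquad\delta_n=\mathbb E\min\Big\{1,\ \sum_{\text{first }n\text{ inner nodes}}b_v^2+\mathbf 1[N\le n\text{ and the leaf has sign}\ne1]\Big\}.$$

*Step 1: a lower bound at $t$.* We claim that

$$H_n(t)-G^{\rm odd}(t)\ge c\,(t\delta_n+nt^3m_{2n}).\tag{2}$$

Let $y_v$ be the node values of $H_n$ at $t$. They lie in $[g_n(t),t]\subseteq[t/2,t]$. Put $\Delta_v=y_v-D_v$. At an original leaf, $\Delta_v=(1-s)t\ge0$.

Now let $v$ be a cut node. Every inner node $w$ of $G$ satisfies $|D_w|\le\tanh\sum_uJ_{wu}|D_u|$. Hence $D_v$ is at most the value at $t$ of the plain tree formed by the $n$ levels of $G$ that start at $v$. Each $\tanh$ in that tree lowers its argument by at least $ct^3$. Therefore

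$$\Delta_v\ge cnt^3\Pr[N>2n\mid\text{the walk visits }v].$$

At an inner node of $H_n$, we have $\Delta_v=(1-\theta_v)y_v+\theta_v(y_v-\tanh o_v)$. Since $\tanh'\ge1-t^2$ on $[-t,t]$, induction gives

$$\Delta_v\ge(1-\theta_v)\frac t2+\theta_v(1-t^2)\sum_uJ_{vu}\Delta_u\ge0 .$$

Let $\Pi$ be the product of the $\theta_v$ along the walk in $H_n$. Unrolling the recursion yields

$$\Delta_{\rm root}\ge(1-t^2)^n\,\mathbb E\big[(1-\Pi)\,t/2+\Pi\,\Delta_{\rm leaf}\big].$$

The bracket is at least $\min\{t/2,\Delta_{\rm leaf}\}$. It is also at least $(1-\Pi)t/2$, and Lemma 1 gives $1-\Pi\ge\frac14\min\{1,\sum b_v^2\}$. Averaging these two bounds proves (2).

*Step 2: an upper bound at all small inputs.* We claim that for $t\le r\le1$ and $\|x\|\le r$,

$$|H_n(x)-G^{\rm odd}(x)|\le Cr\big((1+n^2r^4)\delta_n+m_n\big).\tag{3}$$

Stop the walk in $G$ at the first node that is a leaf, has distance $n$ from the root, or makes the running sum of the $b_v^2$ exceed 1. Call the stopping node *bad* unless it is a leaf of sign 1. It is bad with probability at most $\delta_n+m_n$. In this step, sums run over the nodes strictly before the stopping node. Thus $\mathbb E\sum b_v^2\le\delta_n$.

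Replace every bad node $v$ by the constant $M_v$. At $\pm x$, this changes its value by at most $r+t\le2r$. So it changes the root by at most $2r(\delta_n+m_n)$.

Evaluate the modified tree at $\pm x$, and define $\tilde D_v,\tilde M_v,\tilde b_v,\tilde o_v$ as before. At every stopping node, $\tilde M_v=M_v$. At earlier nodes, $|\tilde o_v|\le r$. As $M(b,o)$ is 1-Lipschitz in $b$, Lemma 1 gives

$$\tilde b_v-b_v=\sum_uJ_{vu}(\tilde M_u-M_u),\qquad|\tilde M_v-M_v|\le|\tilde b_v-b_v|+2r^2|b_v| .$$

It follows that

$$|\tilde b_v-b_v|\le2r^2\,\mathbb E\Big[\sum_{u\text{ after }v}|b_u|\ \Big|\ \text{the walk visits }v\Big].$$

All sums have at most $n$ terms, so Cauchy–Schwarz gives $\mathbb E\sum(\tilde b_v-b_v)^2\le4n^2r^4\delta_n$. Hence

$$\mathbb E\sum\tilde b_v^2\le(2+8n^2r^4)\delta_n .$$

By Lemma 1, $|\tilde D_v-\tanh\sum_uJ_{vu}\tilde D_u|\le r\tilde b_v^2$. So the $\tilde D_v$ obey the recursion of $H_n(x)$ up to these errors. At a stopping node, $\tilde D_v$ equals the value in $H_n(x)$ unless the node is bad, in which case they differ by at most $r$. Adding the errors along the walk proves (3).

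*Step 3: comparing the scales $t$ and $T$.* Every node of a plain tree satisfies $y_v(t)\le g_k(y_v(T))$. This is an equality at leaves. It passes to inner nodes because $g_k$ is concave and commutes with $\tanh$.

We bound $g_k$ by its tangent at $g_d(T)$ and use $g_k(g_d(T))=g_d(t)$. This gives

$$H_n(t)\le g_d(t)+\sigma\,(H_n(T)-g_d(T)),\qquad\sigma=g_k'(g_d(T))\le\min\{1,C(t/T)^3\},$$

where the bound on $\sigma$ follows from Lemma 1 and $g_d(T)\ge T/\sqrt2$. By the assumption on $G$,

$$H_n(t)-G^{\rm odd}(t)\le16\epsilon+\sigma\,|H_n(T)-G^{\rm odd}(T)| .$$

Inserting (2), and (3) with $r=T$, we obtain

$$t\delta_n+nt^3m_{2n}\le C\epsilon+Ct^3d\,(R^2\delta_n+m_n).$$

Since $t^2dR^2=O(1/R)$, the term with $\delta_n$ on the right can be absorbed on the left. Consequently,

$$m_{2n}\le CR^{7/2}\sqrt d\,\epsilon+\frac CR\,m_n,\qquad\delta_n\le CR^{3/2}\sqrt d\,\epsilon+Cm_n .$$

Apply the first inequality $K$ times, starting from $m_{\lceil Rd\rceil}\le1$, and recall that $R^{-K}\le\epsilon$. For $n=2^K\lceil Rd\rceil$, we get $m_n+\delta_n\le CR^{7/2}\sqrt d\,\epsilon$. Now (3) with $r=n^{-1/2}$ proves the lemma for $H=H_n$. ∎

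The second step reads the structure of a plain tree from its Taylor coefficients. A *$j$-block* is the set of $P^j$ inputs of a subtree of height $j$ in $Q_{P,d}$. Let $\xi_{j,p}$ be the random vector that is constant on each $j$-block, with value 1 with probability $p$ and value 0 otherwise, independently for different blocks.

For a plain tree $H$ on these inputs, let $\pi_v(B)$ be the probability that a walk from $v$ ends in block $B$. Let $B_j$ be the $j$-block in which the walk from the root ends. Along this walk, put $q_v=\pi_v(B_j)$ and

$$S_j=\sum_vq_v^2,\qquad U_j=\sum_vq_v(1-q_v),\qquad V_j=\sum_vq_v^4 .$$

**Lemma 3.** The coefficient of $u^i$ in $\mathbb E\,H(u\xi_{j,p})$ is a polynomial in $p$ of degree at most $i$ without constant term. The coefficients of $u^3p$, $u^3p^2$ and $u^5p$ are, respectively,

$$-\tfrac13\,\mathbb ES_j,\qquad-\mathbb EU_j,\qquad\mathbb E\big[S_j^2/6-V_j/30\big].$$

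*Proof.* A monomial that involves $m$ different blocks has expectation $p^m$. Together with $H(0)=0$, this proves the first claim.

In (1), we have $\ell_v=u\sum_B\pi_v(B)\xi_B$. The coefficients of $u^3p$ and $u^3p^2$ in $\mathbb E_\xi\ell_v^3$ are $\sum_B\pi_v(B)^3$ and $3\sum_B\pi_v(B)^2(1-\pi_v(B))$. These are the conditional expectations of $q_v^2$ and $3q_v(1-q_v)$ given a visit to $v$.

Similarly, for $v$ before $w$, the coefficient of $u^5p$ in $\mathbb E_\xi\ell_v^2\ell_w^3$ is $\sum_B\pi_v(B)^2\pi_w(B)^3$. This is the conditional expectation of $q_v^2q_w^2$ given a visit to $w$. Treating $\ell_v^5$ in the same way, we find the total coefficient $\mathbb E[(S_j^2-V_j)/6+2V_j/15]$. ∎

We can now prove the theorem. Write $F=f_{Q_{P,d}}$. This is a plain tree, and $F(u)=g_d(u)$ for scalars $u$.

*The distribution.* Let $L=84$ and $m=\lfloor d/L\rfloor$. With probability $1/2$, the distribution $\mu$ picks one of the four constant inputs $\pm t,\pm T$ uniformly. Otherwise, it picks a sign and

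$$j\in\{0,L,\dots,mL\},\qquad l\in\{1,\dots,K\},\qquad p\in\{\tfrac15,\tfrac25,\dots,1\}$$

uniformly and independently, and returns $\pm lt\,\xi_{j,p}$.

*Reduction to a plain tree.* Let $Q'$ be an $\epsilon$-explanation of load at most 4. Its output is not constant on the support of $\mu$, because $F(T)=-F(-T)\ge T/\sqrt2$ is much larger than $\epsilon$. As the support is finite, some finite iterate of the update has mean error at most $2\epsilon$.

Unfold this iterate into a tree $G$. To do so, absorb constant arguments into biases, push negative signs to the leaves using the oddness of $\tanh$, and fill up weight sums with leaves of sign 0. All leaves are labeled with inputs of $Q'$.

Since $F$ is odd and $\mu$ is symmetric, $\mathbb E_\mu|G^{\rm odd}-F|\le2\epsilon$. So Lemma 2 applies and yields $n$ and $H$. Call a height $j$ *good* if the conditional mean of $|G^{\rm odd}-F|$ given $j$ is at most $40\epsilon$. At most a tenth of the heights are not good. Hence there are at least $m/2$ pairs $(j,j+L)$ of good heights.

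*Comparing coefficients.* Fix a good $j$ and one of the five values of $p$. Let

$$\psi(u)=\mathbb E\,H(u\xi_{j,p})-\mathbb E\,F(u\xi_{j,p}).$$

Since $t\sqrt n=O(1/R)$, Lemma 2 gives $|\psi(lt)|\le CR^3\epsilon$ for $l=0,\dots,K$. By Lemma 1, $\psi$ is holomorphic and bounded by 2 for $|u|\le1/(2\sqrt n)$. By Cauchy's estimates, its Taylor polynomial of degree $K$ differs from it by $O(R^{-K})=O(\epsilon)$ at the points $lt$.

Interpolating at these $K+1$ points shows that the coefficient of $u^i$ is $O(R^3\epsilon\,t^{-i})$ for $i\le K$. As $\epsilon=d^{-5/2}R^{-11}$, this is $o(1/d)$ for $i=3$ and $o(1)$ for $i=5$. Interpolating in $p$ gives the same bounds for each coefficient of $u^3p^{i'}$ and $u^5p^{i'}$, respectively.

In the tree $F$, the numbers $q_v$ are the same on every walk: $j$ of them equal 1, and the others are $P^{-1},\dots,P^{-(d-j)}$. Its three statistics are therefore constants, and they satisfy

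$$j\le S^*\le j+\tfrac13,\qquad U^*\le1,\qquad V^*\ge j.$$

By Lemma 3, the statistics of $H$ satisfy

$$\mathbb ES_j=S^*+o(1/d),\qquad\mathbb EU_j\le1+o(1),\qquad\mathbb ES_j^2=(S^*)^2+\frac{\mathbb EV_j-V^*}5+o(1).$$

Using $V_j\le S_j$ and $S^*\le d$, we obtain $\mathbb E(S_j-S^*)^2\le1/15+o(1)$. Hence $\mathbb E|S_j-j|\le1$.

Let $A_j^+$ count the nodes on the walk with $\pi_v(B_j)\ge3/4$, and let $A_j^-$ count those with $\pi_v(B_j)>1/4$. On $[0,1]$, both $\mathbf 1[q\ge3/4]$ and $\mathbf 1[q>1/4]$ differ from $q^2$ by at most $5q(1-q)$. So every good $j$ satisfies

$$\mathbb E|A_j^\pm-j|\le7 .\tag{4}$$

*Counting inputs.* Let $j$ and $j+L$ be good. In each $(j+L)$-block $B$, choose a $j$-block $B^*$ that contains the most inputs of $Q'$. We claim that

$$\Pr[B_j=(B_{j+L})^*]\le1/2 .\tag{5}$$

By (4) and Markov's inequality, $A_{j+L}^+>A_j^-$ fails with probability at most $14/L=1/6$. Suppose that it holds, that $B_{j+L}=B$ and that $B_j=B^*$. Then the walk visits a node $v$ with $\pi_v(B)\ge3/4$ and $\pi_v(B^*)\le1/4$.

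Let $\mathcal V_B$ be the set of nodes that are the first with this property on their path from the root. A walk visits at most one of them. So the probability of visiting $\mathcal V_B$ and ending in $B^*$ is

$$\sum_{v\in\mathcal V_B}\Pr[\text{visit }v]\,\pi_v(B^*)\le\frac13\sum_{v\in\mathcal V_B}\Pr[\text{visit }v]\,\pi_v(B)\le\frac13\Pr[B_{j+L}=B].$$

Summing over $B$ and adding $1/6$ proves (5).

By (5), some walk has $B_j\ne(B_{j+L})^*$ for at least $m/4$ pairs of heights. For each such pair, $B_{j+L}$ contains at least twice as many inputs of $Q'$ as $B_j$. The block $B_0$ contains one. Hence $Q'$ has at least $2^{m/4}\ge2^{d/400}$ inputs. ∎

### Proof of Theorem 2

We use the following normal form for Theorems 2 and 3. Add to each layer a negated copy of every unit and a zero unit. Then a balanced MLP of load at most 4 reads

$$y^{(j)}=\tanh(A_jy^{(j-1)})$$

with row-stochastic matrices $A_j$, where the entries of $y^{(0)}$ are $\pm x_i$ or 0. By Lemma 1, $\|y^{(j)}\|^2\le3/(2j)$. If $d\ge2\epsilon^{-2}$, the constant 0 is therefore an $\epsilon$-explanation. So we assume $d<2\epsilon^{-2}$.

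**Lemma 4.** Suppose that a function is computed in $M$ stages. Stage 0 consists of values $\pm x_i$ and 0. Each later unit applies some $g_k$ with $1\le k\le d$ to a convex combination of units of the previous stage. Then, under every $\mu$, some acyclic QBAF of load at most 4 and size $O(d\lceil M^2/\epsilon^2\rceil^M)$ approximates the function with mean error at most $\epsilon$.

*Proof.* Starting at the output, replace each convex combination by the average of $\lceil M^2/\epsilon^2\rceil$ independent samples from it, and continue recursively in each sample. For every $x$, each stage adds at most $\epsilon/M$ to the expected absolute error. So some outcome has mean error at most $\epsilon$ under $\mu$. Realize $g_k$ by a chain of $k$ arguments, and merge parallel edges from inputs. ∎

It remains to reduce the number of stages. We do so by merging consecutive layers.

*One segment.* Consider $L$ consecutive layers with matrices $A_1,\dots,A_L$, and an incoming vector $y$ with $\|y\|\le r\le1/(4\sqrt L)$. Let $\Phi(y)$ be the outgoing vector. We replace it by

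$$\tilde\Phi(y)=\frac1L\sum_{i=1}^LA_L\cdots A_{i+1}\;g_L(A_i\cdots A_1y).$$

In each summand, all $L$ activations are applied at the same layer.

Fix a coordinate $v_L$ of the outgoing vector, and run the Markov chain $v_L,\dots,v_0$ defined by the matrices. Put $Y_i=(A_i\cdots A_1y)_{v_i}$. Then $Y_L$ is constant, $\mathbb EY_i=Y_L$ and $\operatorname{Var}Y_i\le\operatorname{Var}Y_0$.

By (1), $g_L(u)=u-Lu^3/3+(L^2/6-L/30)u^5+\cdots$. So the linear and cubic terms of $\Phi$ and $\tilde\Phi$ agree. Their quintic terms are

$$\frac13\sum_{1\le k<i\le L}\mathbb E\,Y_i^2Y_k^3+\frac2{15}\sum_{i=1}^L\mathbb E\,Y_i^5\qquad\text{and}\qquad\Big(\frac L6-\frac1{30}\Big)\sum_{i=1}^L\mathbb E\,Y_i^5 .$$

Expand each monomial around $Y_L$. The first-order terms have mean zero, so each expectation equals $Y_L^5+O(r^3\operatorname{Var}Y_0)$. In both expressions, the coefficients sum to $L^2/6-L/30$, so the terms $Y_L^5$ cancel in the difference. By Lemma 1 and Cauchy's estimates, the terms of order seven and higher contribute $O(L^3r^7)$. Thus

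$$|\Phi(y)-\tilde\Phi(y)|_{v_L}\le C\,(L^2r^3\operatorname{Var}Y_0+L^3r^7).\tag{6}$$

*All segments.* Let $J_0=\lceil C_0\epsilon^{-2/5}\rceil$ for a large constant $C_0$. Keep the first $J_0$ layers and the output layer unchanged. For $J=J_0,2J_0,4J_0,\dots$, split the remaining layers in $(J,2J]$ into at most $J_0$ segments of length at most $J/J_0$. In this range we can take $r^2=3/(2J)$, so (6) applies. Replace every segment by its $\tilde\Phi$.

We have $|\tilde\Phi(y)-\tilde\Phi(y')|\le A_L\cdots A_1|y-y'|$ entrywise. So the output error is at most the sum of the errors (6), evaluated at the original vectors $y^{(j)}$ and averaged over the chain started at the output.

Let $e_j$ be the mean of $(y^{(j)})^2$ under this chain. For a segment from layer $j$ to layer $j+L$, we have $|y^{(j+L)}_{v_L}-Y_L|\le Lr^3/3$. So the average of $\operatorname{Var}Y_0$ is at most $e_j-e_{j+L}+O(LJ^{-2})$. Over one range, these bounds sum to $O(1/J)$. The range therefore contributes an error of

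$$O\big((J/J_0)^2J^{-5/2}+J_0(J/J_0)^3J^{-7/2}\big)=O(J_0^{-2}J^{-1/2}).$$

The total is $O(J_0^{-5/2})$, which is at most $\epsilon/2$ if $C_0$ is large.

The outer averaging in each $\tilde\Phi$ can be merged into the convex combinations of the next stage. So the new network has $O(J_0\log(1/\epsilon))$ stages. Lemma 4 with error $\epsilon/2$ completes the proof. ∎

### Proof of Theorem 3

Let $\lambda=\Lambda/4>1$. Constants may depend on $\lambda$, and we may assume that $\epsilon$ is small. If $d$ is bounded by a constant, Lemma 4 gives polynomial size. So let $d$ be large. We write $f_Q$ as the mean of a small random formula and then implement a sample of such formulas.

*Random formulas.* Let $\operatorname{maj}(z_1,z_2,z_3)=(z_1+z_2+z_3-z_1z_2z_3)/2$. This multilinear function maps $[-1,1]^3$ to $[-1,1]$. Let $c_i$ be the Taylor coefficients of $\tanh$. For $0<\rho\le1$ and $|z|\le1$,

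$$\tanh(\rho z)=(\rho-\rho^3)\,z+\frac{2\rho^3}3\operatorname{maj}(z,z,z)+\sum_{i\ge5}c_i\rho^iz^i .\tag{7}$$

The absolute values of the coefficients in (7) sum to $\tan\rho-2\rho^3/3$. Define $\rho_0=1$ and $\rho_{j+1}=\tan\rho_j-2\rho_j^3/3$. On $[0,1]$, we have $0\le\tan\rho-\rho-\rho^3/3\le0.23\rho^5$. Therefore

$$\rho_j-\rho_j^3/3\le\rho_{j+1}\le\rho_j-\rho_j^3/10,\qquad\text{and so}\qquad\rho_j^2=\Theta(1/(j+1)).$$

For each unit $a$ in layer $j$, we construct a random formula $X_a$ with values in $[-1,1]$ and $\rho_j\,\mathbb EX_a=y_a^{(j)}$. Its distribution does not depend on $x$. In layer 0, it is the unit itself.

In layer $j+1$, choose a term of (7) for $\rho=\rho_j$ with probability proportional to its absolute coefficient. Apply the corresponding gate, which is an identity, a majority or a signed product, to independent formulas. Each of them belongs to a parent drawn independently from row $a$ of $A_{j+1}$. Multilinearity gives the required mean.

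The expected arity of this gate is

$$1+\tfrac43\rho_j^2+O(\rho_j^4)=(\rho_j/\rho_{j+1})^4\,(1+O(\rho_j^4)).$$

Since $\sum_j\rho_j^4<\infty$, the output formula has $O(\rho_d^{-4})$ leaves in expectation.

*Preparing the output.* We will compute at a small scale $s=\lambda^{-k}=\Theta(\epsilon^5)$, and amplify at the end by a chain of $k$ units $y\mapsto\tanh(\lambda y)$. Let $\chi(w)$ be the result of this chain on $sw$. Then $\chi$ is 1-Lipschitz.

Its inverse is $\lambda^k$ times the $k$-fold iterate of $\operatorname{artanh}(y)/\lambda$. So $\chi^{-1}(y)=\sum_{i\ge1}a_iy^i$ with $a_1=1$ and $a_i\ge0$. Fix $r_0\in(0,1/2)$ with $\operatorname{artanh}r_0\le\sqrt\lambda\,r_0$. The $i$-th iterate of $r_0$ is at most $r_0\lambda^{-i/2}$, so

$$\chi^{-1}(r_0)\le r_0\prod_{i\ge0}(1+r_0^2\lambda^{-i})\le C .$$

Hence $a_i\le Cr_0^{-i}$, uniformly in $k$. For large $d$, the sum $Z=\sum_ia_i\rho_d^i$ is $O(\rho_d)$ and at most 1.

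Choose $i$ with probability $a_i\rho_d^i/Z$, and multiply $i$ independent output formulas. The product $X$ satisfies $Z\,\mathbb EX=\chi^{-1}(f_Q)$, and it still has $O(\rho_d^{-4})$ leaves in expectation.

Average $\lceil CZ^2/\epsilon^2\rceil$ independent copies of $ZX$. By the variance bound and Markov's inequality, some outcome approximates $\chi^{-1}(f_Q)$ with mean error at most $\epsilon/2$ under $\mu$ and has

$$O(\rho_d^{-4}+\rho_d^{-2}\epsilon^{-2})=O(\epsilon^{-4})$$

leaves. Delete identity gates and split products into binary ones. There remain at most $B=\lceil C\epsilon^{-4}\rceil$ gates of arity at most 3, followed by one linear combination whose coefficients sum to $Z\le1$.

*Implementation.* We represent a bounded number $z$ by an argument with centered strength close to $sz$. The following operations need load at most $\Lambda$.

- Scaling an input by $s$ takes one argument and has error $O(s^3)$. The same holds for a linear combination of represented numbers whose absolute coefficients sum to at most 1.
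- Multiplying by a factor $A>1$ takes a chain of $O(1+\log A)$ arguments with $J=\lambda$, the first possibly with a smaller weight. If the result is $O(s)$, the errors form a geometric series with sum $O(s^3)$.
- To multiply $z$ and $z'$, combine the four values $\tanh(1\pm sz/2\pm sz'/2)$ with coefficient $1/4$ times the product of the two signs. By Taylor's theorem, the resulting argument has the value $\frac14\tanh''(1)\,s^2zz'+O(s^4)$. Multiplying by $4/(s\tanh''(1))$ gives $szz'+O(s^3)$. The sign of this factor is absorbed into a weight.

So each of the at most $B$ gates has size $O(\log(1/\epsilon))$, and error $O(s^2)$ after division by $s$. The partial derivatives of the gates are bounded in absolute value by 1 on the cube, and by $1+O(1/B)$ within distance $1/B$ of it. Each gate is used once, and $B^2s^2=o(1)$. Induction over the formula therefore bounds the accumulated error by $O(Bs^2)\le\epsilon/2$.

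Appending the chain for $\chi$ gives an $\epsilon$-explanation of load at most $\Lambda$ and size $O(\epsilon^{-4}\log(1/\epsilon))$. ∎
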